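# Inverting Best-of-N: Two Retained Responses Reveal the Generator and the Reward Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning corpora are often built by sampling $N$ responses per prompt and keeping the $K$ with the highest reward. Training on the survivors is known to be biased toward reward-dominant modes. We ask whether this bias can be undone by a learner who sees only the survivors, with no scores, ranks, or rejected responses. For $K=1$ it cannot. For $2\le K<N$ and a tie-free reward, we show that the data determine the generator, the reward ranking, and the pool size, with no parametric or smoothness assumption. We then find the minimax rates. With $n$ prompts and a class of $2^d$ models, the generator is recovered in total variation at rate $(d/n)^{1/(N-K+2)}$. This is the rate for a *known* reward with $K-1$ survivors, so hiding the reward costs exactly one retained response. The ranking is recovered at rate $(d/n)^{2/(K+2)}$, with a necessary extra $\sqrt{\log}$ factor when $K=2$. Upper and lower bounds match up to factors polynomial in $N$, and one added term in the multi-response training loss attains both rates.

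## 1 Introduction

A curated corpus rarely comes with the machinery that produced it. A generator proposes candidates, a reward model ranks them, and only the winners are stored. Amin et al. [1] study this rule, Best-$K$-of-$N$ (BKoN), as a selector for multi-response training (MRT). They show that it moves the training target toward the upper tail of the reward, and that a larger pool does not remove the shift.

Their result concerns one loss function. It leaves open whether the original distribution has disappeared from the *data*. At first sight it has: a response may be rare in the corpus because the generator seldom proposes it, or because the reward seldom accepts it.

What separates these explanations is that responses kept for the same prompt cleared the same random threshold. A low-reward response survives only in a weak pool, so it tends to appear beside other low-reward responses. The MRT loss scores responses one at a time and ignores this dependence. We show that the dependence suffices to invert the selection.

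We take up three questions. *When* can selection be undone? *How much* of the generator can be recovered from $n$ prompts? *Which* responses did the hidden reward prefer? Our contributions are:

1. **A two-response threshold.** The law of one retained response is compatible with every reward ranking. The law of an unordered pair determines the generator, the ranking, and $N$.
2. **The exact price of a hidden reward.** We prove a dimension-free stability inequality for inverting BKoN. It gives the minimax exponent $1/(N-K+2)$ for the generator.
3. **Reward learning without preference labels.** The minimax exponent for the ranking is $2/(K+2)$. Unlabeled Best-2-of-$N$ data suffice to learn the Best-of-$M$ policy at a nearly parametric rate, for every $M\ge N$.

The results are statistical. We do not claim a polynomial-time algorithm, and we report no experiments.

**Related Work.** The closest results are in auction econometrics, where a parent distribution is identified from order statistics [2, 3] and estimated at rates that deteriorate with the number of bidders [4, 5]. There the observed bid is itself the ranking variable. Here the ranking is unknown and can be any ordering of an unstructured response space. Work on unknown selection rules typically assumes a parametric parent [6], and reward learning from Best-of-$N$ data uses preference labels [7]. We know of no earlier identification result or rate for unlabeled BKoN data with both the generator and the reward unknown. Appendix A gives further credits.

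## 2 Best-$K$-of-$N$ Data

Fix a prompt and suppress it from the notation. A *model* is a pair $(q,r)$, where $q$ is a generator density on an arbitrary $\sigma$-finite measure space and $r$ is a real-valued reward. Except in Remark 4.3, models are *tie-free*: $r(Y)$ has no atoms when $Y\sim q$. The reward quantile
$$F(y)=q\{z:r(z)\le r(y)\}$$
is then uniform on $[0,1]$ under $q$.

**Observation.** BKoN draws $N$ independent candidates, discards the $D=N-K\ge1$ lowest, and returns the rest in random order. The retained tuple has density
$$P(y_1,\dots,y_K)=\binom NK\prod_{j=1}^Kq(y_j)\,\Big(\min_jF(y_j)\Big)^{D}.\tag{1}$$

**Marginals.** One retained response has density
$$m(y)=q(y)\,\varphi(F(y)),\qquad \varphi(s)=\tfrac NK\,\mathbb P\{\mathrm{Bin}(N-1,s)\ge D\}.$$
Two candidates both survive exactly when the lower one does. For $K\ge2$, two entries of the tuple therefore have density
$$p(y,z)=c\,q(y)q(z)\,G\big(F(y)\wedge F(z)\big),\tag{2}$$
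where $c=\frac{N(N-1)}{K(K-1)}$ and $G(s)=\mathbb P\{\mathrm{Bin}(N-2,s)\ge D\}$.

**Learning across prompts.** The learner knows $N$ and sees $n$ i.i.d. prompts $x_i$, each with one retained tuple. The true prompt-dependent model lies in a known class $\mathcal M$ of size at most $2^d$, where $1\le d\le n$ is an integer. By (1), maximum likelihood minimizes
$$-\sum_{i=1}^n\sum_{j=1}^K\log q(y_{ij}\mid x_i)\;-\;D\sum_{i=1}^n\log\min_jF(y_{ij}\mid x_i)\tag{3}$$
over $\mathcal M$. The first term is the MRT loss up to scaling, so we call the minimizer $(\hat q,\hat r)$ *corrected MRT*. Errors are averaged over the training data and a fresh prompt. The *minimax risk* is the best achievable worst-case error over $\mathcal M$, for the hardest class and prompt distribution.

**Conventions.** Objects belonging to a second model $(\tilde q,\tilde r)$ carry tildes, and $H=\|\sqrt P-\sqrt{\tilde P}\|_2$ is the Hellinger distance between the two tuple laws. We write $A\lesssim B$ if $A\le N^CB$ for an absolute constant $C$, and $A\asymp B$ if this holds in both directions.

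## 3 When Can Selection Be Undone? A Two-Response Threshold

We first make the ambiguity between generator and reward precise.

**Proposition 3.1 (Single responses fit every ranking).** *Let $1\le K<N$, and let $(q,r)$ have retained marginal $m$. For every reward $\tilde r$ whose law under $m$ is atomless, there is a generator $\tilde q$ such that $(\tilde q,\tilde r)$ has the same marginal. For $\tilde r=-r$, this generator differs from $q$.*

Thus Best-of-$N$ data cannot distinguish a reward from its negative, however many prompts are collected. For larger $K$, the population value of any loss that adds over responses depends only on $m$, so it has the same blind spot. Repeating or paraphrasing a prompt does not help if each copy receives its own pool.

**Theorem 3.2 (Pairs identify the pipeline).** *Let $K\ge2$. Suppose that two models, with pool sizes $N,\tilde N>K$, have the same pair density. Then $N=\tilde N$, $q=\tilde q$ almost everywhere, and $F=\tilde F$ $q$-almost surely.*

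**Reading the reward from pairs.** Let $p_z$ be the conditional density of one retained response given that another equals $z$. For two *anchors* with $F(z_1)<F(z_2)$, equation (2) gives
$$\frac{p_{z_2}(y)}{p_{z_1}(y)}\;\propto\;\frac{G(F(y)\wedge F(z_2))}{G(F(y)\wedge F(z_1))}.$$
The generator cancels, and what remains increases with the reward between the anchors. The direction is identifiable because $\log G$ is bounded above but not below. The next section makes this argument quantitative.

## 4 How Much of the Generator Survives? The Price of a Hidden Reward

Let
$$w(s)=\mathbb P\{\mathrm{Bin}(N-1,s)\ge D+1\}.$$
This is the probability that a candidate at quantile $s$ finishes among the top $K-1$.

**Theorem 4.1 (Stable inversion).** *Let $2\le K<N$. Any two models satisfy*
$$\int\big(\sqrt q-\sqrt{\tilde q}\big)_+^2\,w(F)\;\lesssim\;H^2\qquad\text{and}\qquad \mathrm{TV}(q,\tilde q)\lesssim H^{2/(N-K+2)}.$$

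No relation between the two rewards is assumed. Any model that fits the retained tuples must cover the true generator wherever responses have a chance of reaching the top $K-1$. Every Hellinger guarantee for fitting (1) therefore transfers to the generator, including guarantees for infinite classes.

**Theorem 4.2 (Minimax recovery of the generator).** *Measure error in total variation.*

*(a) For $2\le K<N$, the minimax risk is*
$$\asymp (d/n)^{1/(N-K+2)}.$$
*The lower bound holds even if each tuple is listed in reward order.*

*(b) If all models in the class share one known reward and $1\le K\le N-2$, the minimax risk is*
$$\asymp (d/n)^{1/(N-K+1)}.$$

*Corrected MRT attains both rates. In case (a) it also satisfies, for every $s\in(0,1)$,*
$$\mathbb E\int_{F\ge s}(q-\hat q)_+\;\lesssim\;\sqrt{\frac{d}{n\,w(s)}}.\tag{4}$$

Part (b) is the benchmark. It is the version, for our setting, of the slow rates known for order statistics [4, 5]. Comparing the two parts shows that *$K$ responses under a hidden reward are worth $K-1$ responses under a known one*. The lowest survivor enters (1) only through $qF^D$, which confounds generator and reward. A region of responses is resolved only once it contains a survivor that is not the lowest.

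When $N-K$ is large, the global rate is very slow, and the lower bound says that this cannot be avoided. By (4), the difficulty lies in the bottom tail. Above any fixed reward quantile, the missed mass vanishes at rate $\sqrt{d/n}$.

**Remark 4.3 (Discrete responses).** Language models are discrete, so ties occur. Suppose ties are broken uniformly, and that in each model two independent responses have equal reward with probability at most $\eta$. Then
$$\mathrm{TV}(q,\tilde q)\lesssim(H^2+\eta)^{1/(N-K+2)}.$$
Appendix B.7 proves this and shows that some dependence on $\eta$ is necessary.

## 5 Which Responses Did the Reward Prefer? Ranking without Labels

Only the ordering induced by $r$ affects the data. We measure its recovery by the probability of misordering two independent responses from the retained distribution:
$$\mathrm{Ken}(r,\tilde r)=(m\otimes m)\big\{(y,z):(r(y)-r(z))(\tilde r(y)-\tilde r(z))\le0\big\}.$$
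For $u\in[0,2]$, define
$$\Lambda_2(u)=\sqrt{u\log(8/u)},\qquad \Lambda_K(u)=u^{2/(K+2)}\quad(K\ge3).$$

**Theorem 5.1 (Minimax recovery of the ranking).** *Let $2\le K<N$. Any two models satisfy*
$$\mathrm{Ken}(r,\tilde r)\;\lesssim\;\mathbb E_m|F-\tilde F|\;\lesssim\;\Lambda_K(H^2).$$
*The minimax risk for $\mathrm{Ken}$ is $\asymp\Lambda_K(d/n)$, and corrected MRT attains it.*

Here the difficulty lies in the top tail. Reordering the best responses changes (1) only when *all* $K$ survivors are among them. This event becomes rarer as $K$ grows, so pairs give the best exponent.

Knowing the generator and the ranking also lets the learner imitate a stricter selector than the one that built the corpus.

**Corollary 5.2 (Extrapolating the pool size).** *Let $2\le K<N$, and let $\pi_M=MqF^{M-1}$ be the Best-of-$M$ policy. For every $M\ge N-K+2$, the plug-in policy from corrected MRT satisfies*
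$$\mathbb E\,\mathrm{TV}(\pi_M,\hat\pi_M)\lesssim M^2\Lambda_K(d/n).$$

**Key Takeaway.** The second retained response makes both targets identifiable. Each further response improves the exponent for the generator and worsens the exponent for the ranking.

| Retained responses | Generator | Reward ranking |
|---|---|---|
| $K=1$ | not identifiable | not identifiable |
| $K=2$ | $(d/n)^{1/N}$ | $\sqrt{(d/n)\log(8n/d)}$ |
| $3\le K<N$ | $(d/n)^{1/(N-K+2)}$ | $(d/n)^{2/(K+2)}$ |

## 6 Conclusion

In the variance analysis of [1], an extra response is a cheaper but weaker substitute for a fresh example. Under reward selection it plays a different role: it supplies information that no number of single-response examples contains. A corpus of grouped survivors determines both the distribution it was filtered from and the ranking that filtered it, even when all scores are withheld.

Our rates assume a known pool size and a reward that is a fixed function of the prompt and response. Noisy rewards, diversity-aware selectors, and efficient minimization of (3) remain open.

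## Appendix A. Extended Related Work

**Order statistics.** With a known ordering, one order statistic identifies the parent distribution [2]. Song [3] conditions one order statistic on another to remove an unknown number of bidders, and our use of conditional laws follows that idea. Menzel and Morganti [4] show that the inversion is not Lipschitz and derive optimal rates. Cherapanamjeri et al. [5] give finite-sample bounds and distinguish the full support from the effective support, a distinction mirrored in (4). The unknown ordering is what produces the threshold at $K=2$, the shift in the exponent, and the ranking problem.

**Best-of-$N$ policies.** The form of $\pi_M$ and its tie-free idealization are standard [8, 9]. Direct preference optimization [10] also reads a reward from a likelihood ratio, using a reference policy and preference labels.

**Latent orders and grouped data.** Kernels of the form (2) are the Green's kernels of total positivity, and their monotone likelihood ratios are classical [11]. Recovering a hidden order from a noisy matrix is the seriation problem [12]. Grouped observations also identify mixtures that single observations cannot [13], although that result concerns finitely many components and needs a group size that in general grows with their number. The two reductions in Lemma B.1 are standard [14, 15]. Our main technical contribution is the pair of stability inequalities in Theorems 4.1 and 5.1.

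## Appendix B. Theoretical Appendix

### B.1 Preliminaries

Norms are $L^2$ norms for the base measure, and $\|\cdot\|_m$ is the $L^2(m)$ norm. Hellinger distance bounds total variation and does not increase under marginalization. Put $\Psi(s)=\int_0^s\varphi$. Then $\Psi$ is an $N$-Lipschitz increasing bijection of $[0,1]$, and $\Psi(F)$ is uniform under $m$.

The negative binomial formula gives
$$\varphi(s)=\tfrac NK s^DR(s),\qquad R(s)=\sum_{i=0}^{K-1}\binom{D-1+i}{i}(1-s)^i.\tag{5}$$
Here $R$ is nonincreasing, $R\ge1$, and $R(0)=\binom{N-1}{K-1}$.

**A convenient coordinate.** Let $K\ge2$. Then $G$ is an increasing bijection of $[0,1]$, with $G'\le N$ and $s^D\le G(s)\le\varphi(s)$. Set
$$\tau=G(F),\qquad \psi(t)=c\int_0^1\big(t\wedge G(s)\big)\,ds.$$
By (2),
$$m=q\,\psi(\tau),\qquad p_z(y)=\frac{c\,q(y)\,(\tau(y)\wedge\tau(z))}{\psi(\tau(z))}.\tag{6}$$
The function $\psi$ is $c$-Lipschitz and satisfies $t\le\psi(t)\le ct$. Under $m$, the variable $\tau$ has density $\varphi(s)/G'(s)$ at $t=G(s)$. Hence
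$$\text{the density of }\tau\text{ at }t\text{ is at least }t/N,\qquad m\{\tau\le t\}\le ct.\tag{7}$$
Finally, let $\Gamma(s)=\int_0^sG$. Since $G'\le N$ and $w'\le NG$,
$$\Gamma\ge G^2/(2N),\qquad \Gamma\ge w/N.\tag{8}$$

**Conditional distances.** Let $h(z)=\|\sqrt{p_z}-\sqrt{\tilde p_z}\|$, with $\tilde p_z=0$ when $\tilde m(z)=0$. Write
$$\sqrt m\,(\sqrt{p_z}-\sqrt{\tilde p_z})=(\sqrt p-\sqrt{\tilde p})+(\sqrt{\tilde m}-\sqrt m)\sqrt{\tilde p_z}.$$
The triangle inequality gives
$$\|h\|_m\le2H.\tag{9}$$
The same bound holds for the conditional laws of the other $K-1$ entries given the first.

**Choosing points.** If $\|f\|_m\lesssim H$ and $m(E)\gtrsim1$, then some $z\in E$ has $m(z)>0$ and $|f(z)|\lesssim H$. Also, the quantities bounded in Theorems 4.1 and 5.1 and Lemma B.2 are at most one. In proving those bounds we may therefore assume $H\le N^{-C}$ for a large absolute constant $C$, and we then say that *$H$ is small*. The proofs use $H$ only as an upper bound on the distance, so we may also assume $H>0$.

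**Lemma B.1 (Standard reductions).**

*(i) Let $H_x$ be the Hellinger distance between the true and fitted tuple laws at prompt $x$. Corrected MRT satisfies $\mathbb E H_x^2\le4d/n$.*

*(ii) Suppose two single-prompt models have $H^2\le d/(4n)$, and the losses of any estimate under the two models sum to at least $a$. Then the minimax risk is at least $a/4$.*

*Proof.* (i) Consider a model whose prompt-averaged squared distance from the truth is at least $u$. By Markov's inequality for the square root of the likelihood ratio, its likelihood is at least that of the truth with probability at most $e^{-nu/2}$. A union bound and integration over $u$ give $2(d\log2+1)/n\le4d/n$.

(ii) Take prompts uniform on $\{1,\dots,d\}$, and let $\mathcal M$ contain all assignments of the two models to these prompts. Assignments that differ at one prompt give $n$-sample laws at squared Hellinger distance at most $1/4$, hence at total variation at most $1/2$. Their expected losses at that prompt sum to at least $a/2$. Average over assignments and prompts. ∎

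### B.2 Proofs of Proposition 3.1 and Theorem 3.2 (Identifiability)

*Proof of Proposition 3.1.* The variable $\tilde U(y)=m\{\tilde r\le\tilde r(y)\}$ is uniform under $m$. Define $\tilde q=m/\varphi(\Psi^{-1}(\tilde U))$. Then
$$\tilde q\{\tilde r\le\tilde r(y)\}=\int_0^{\tilde U(y)}\frac{du}{\varphi(\Psi^{-1}(u))}=\Psi^{-1}(\tilde U(y)),$$
and the same substitution gives total mass one. So $(\tilde q,\tilde r)$ is a tie-free model with $\tilde F=\Psi^{-1}(\tilde U)$ and marginal $\tilde q\,\varphi(\tilde F)=m$.

If $\tilde r=-r$, then $\tilde F=\Psi^{-1}(1-\Psi(F))$. The ratio $\tilde q/q=\varphi(F)/\varphi(\tilde F)$ is then strictly increasing in $F$, so $\tilde q\ne q$. ∎

*Proof of Theorem 3.2.* Since $m=\tilde m$, the measures $q$, $\tilde q$ and $m$ have the same null sets. Let $\nu$ be the law under $m$ of
$$(\omega,v,\tilde v)=\Big(\log\frac{\sqrt{\tilde c}\,\tilde q}{\sqrt c\,q},\ -\log\tau,\ -\log\tilde\tau\Big).$$
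Equality of the pair densities says that
$$\omega_1+\omega_2=\max(\tilde v_1,\tilde v_2)-\max(v_1,v_2)$$
for $\nu\otimes\nu$-almost every pair of triples. By continuity it holds for all pairs in the support of $\nu$.

Taking equal triples gives $2\omega=\tilde v-v$. Substituting this back gives $|v_1-v_2|=|\tilde v_1-\tilde v_2|$. Thus $\tilde v=\pm v+a$ on the support, for one sign and one constant $a$. Both $v$ and $\tilde v$ have support $[0,\infty)$, which forces $\tilde v=v$ and $\omega=0$.

Hence $\sqrt{\tilde c}\,\tilde q=\sqrt c\,q$. Integrating gives $c=\tilde c$, so $N=\tilde N$ and $q=\tilde q$. Finally, $\tau=\tilde\tau$ gives $F=\tilde F$. ∎

### B.3 Proof of Theorem 4.1 (Stable Inversion)

*Proof strategy.* Two anchors show that the rankings nearly agree away from the tails. A third anchor shows that the products $q\tau$ and $\tilde q\tilde\tau$ nearly agree in the bottom tail. We then isolate $q(y)$ by pairing $y$ with responses below it. This last step is one-sided, so it does not need the rankings to agree in the tail.

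Write $[t]_a^b$ for $t$ clipped to the interval $[a,b]$, and let $T(t)=[t]_{1/8}^{3/4}$.

**Lemma B.2 (Agreement away from the tails).** $\|T(\tau)-T(\tilde\tau)\|_m\lesssim H$.

*Proof.* Let $t_0=1/(8c)$ and $\ell=t_0^2/8$.

*Step 1: Two anchors.* By (7) and (9), choose $z_1,z_2$ with $h(z_i)\lesssim H$ and
$$t_1:=\tau(z_1)\in[\ell/2,\ell],\qquad t_2:=\tau(z_2)\in[3/4,1].$$
Since $H$ is small, $h(z_i)<1$. Hence $\tilde m(z_i)>0$ and $\tilde t_i:=\tilde\tau(z_i)>0$. Define $\vartheta:[0,1]\to(0,\pi/2)$ by
$$\tan^2\vartheta(t)=\frac{\psi(t_1)}{\psi(t_2)}\,\frac{t\wedge t_2}{t\wedge t_1}=\beta\,[t]_{t_1}^{t_2},\qquad \beta=\frac{\psi(t_1)}{t_1\psi(t_2)}\asymp1.$$
Define $\tilde\vartheta$ by the first expression with $\tilde t_i$ in place of $t_i$. Both functions are extended to $t=0$ by continuity. We have $\tan\vartheta\asymp1$ everywhere and $\vartheta'\asymp1$ on $(t_1,t_2)$.

By (6), the planar vector $V(y)=(\sqrt{p_{z_1}(y)},\sqrt{p_{z_2}(y)})$ lies on the ray of angle $\vartheta(\tau(y))$. Likewise, $\tilde V(y)$ lies on the ray of angle $\tilde\vartheta(\tilde\tau(y))$. Therefore
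$$|V-\tilde V|\ge\tfrac2\pi\,|V|\,|\vartheta(\tau)-\tilde\vartheta(\tilde\tau)|.$$
Moreover, $|V|^2\ge p_{z_2}\ge q\tau\ge m/c$ and $\int|V-\tilde V|^2=h(z_1)^2+h(z_2)^2$. It follows that
$$\|\vartheta(\tau)-\tilde\vartheta(\tilde\tau)\|_m\lesssim H.\tag{10}$$

*Step 2: The anchors are not reversed.* Suppose $\tilde t_1>\tilde t_2$. Then $\tilde\vartheta$ is nonincreasing. For $t\ge t_0$ we have $t\wedge\tilde t_1\ge t_0\tilde t_1$, so
$$\tan^2\tilde\vartheta(t)\le t_0^{-1}\tan^2\tilde\vartheta(1)=t_0^{-1}\min\tan^2\tilde\vartheta.\tag{11}$$
By (7), the set $\{\tau\le\ell\}$ has $m$-mass $\gtrsim1$. By (7) for both models, the set $\{\tau\ge t_0,\ \tilde\tau\ge t_0\}$ has $m$-mass at least $3/4-H$. Using (10), choose $y_1$ in the first set and $y_2$ in the second, each with angle difference $\lesssim H$.

Since $H$ is small and $\tan\vartheta\asymp1$, the two squared tangents agree within a factor of two at each $y_i$. Thus
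$$\frac{\tan^2\tilde\vartheta(\tilde\tau(y_2))}{\tan^2\tilde\vartheta(\tilde\tau(y_1))}\ge\frac14\cdot\frac{t_0}{\ell}=\frac2{t_0},$$
which contradicts (11). Hence $\tilde t_1\le\tilde t_2$, and $\tilde\vartheta$ is nondecreasing.

*Step 3: Rearrangement.* Put $U=\Psi(F)$, $\tilde U=\Psi(\tilde F)$ and $f=\vartheta\circ G\circ\Psi^{-1}$. Then $f(U)=\vartheta(\tau)$ and $f(\tilde U)=\vartheta(\tilde\tau)$. The function $f$ is nondecreasing, and by (7) its Lipschitz constant is $\lesssim1$.

The variable $\tilde U$ is uniform under $\tilde m$, so its distribution function under $m$ is within $H$ of the identity. Let $W$ be its randomized probability integral transform under $m$. Then $W$ is uniform, $|W-\tilde U|\le H$, and $\tilde U$ is a nondecreasing function of $W$.

The pair $(f(W),\tilde\vartheta(\tilde\tau))$ is comonotone and has the same marginals as $(f(U),\tilde\vartheta(\tilde\tau))$. The comonotone coupling minimizes $L^2$ distance, so (10) gives $\|f(W)-\tilde\vartheta(\tilde\tau)\|_m\lesssim H$. Consequently
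$$\|\vartheta(\tau)-\vartheta(\tilde\tau)\|_m\le\|f(U)-\tilde\vartheta(\tilde\tau)\|_m+\|\tilde\vartheta(\tilde\tau)-f(W)\|_m+\|f(W)-f(\tilde U)\|_m\lesssim H.$$
The lemma follows because $\vartheta$ is nondecreasing and $\vartheta'\gtrsim1$ on $(1/8,3/4)$. ∎

*Proof of Theorem 4.1.*

*Step 1: A third anchor.* By (7), (9) and Lemma B.2, choose $z_3$ with $t_3:=\tau(z_3)\in[1/2,5/8]$ and
$$h(z_3)+|T(t_3)-T(\tilde t_3)|\lesssim H,\qquad \tilde t_3:=\tilde\tau(z_3).$$
Since $H$ is small, $\tilde t_3\in(3/8,3/4)$ and $|t_3-\tilde t_3|\lesssim H$. By (6), $q\cdot(\tau\wedge t_3)=\psi(t_3)p_{z_3}/c$, and likewise for the second model. The Lipschitz bound on $\psi$ now gives
$$\Big\|\sqrt{q\cdot(\tau\wedge t_3)}-\sqrt{\tilde q\cdot(\tilde\tau\wedge\tilde t_3)}\Big\|\lesssim H.$$

Let $b=\sqrt{q\tau}$, $\tilde b=\sqrt{\tilde q\tilde\tau}$ and $B=\{\tau\le1/4,\ \tilde\tau\le3/8\}$. Neither truncation is active on $B$, so $\|(b-\tilde b)1_B\|\lesssim H$. By Lemma B.2 and Chebyshev's inequality, the set $\{\tau\le1/4\}\setminus B$ has $m$-mass $\lesssim H^2$. Since $b^2\le m$, its $b^2$-mass is also $\lesssim H^2$.

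*Step 2: Pairing with lower responses.* For each $y$, let
$$B_y=B\cap\{z:F(z)\le F(y)\},\qquad \gamma(y)^2=\Gamma\big(F(y)\wedge G^{-1}(1/4)\big).$$
The number $\gamma(y)^2$ is the $b^2$-mass of $\{\tau\le1/4,\ F\le F(y)\}$. Step 1 therefore gives a constant $L\lesssim1$, independent of $y$, such that
$$\|b1_{B_y}\|\ge\gamma(y)-LH,\qquad \|\tilde b1_{B_y}\|\le\gamma(y)+LH.$$
For $z\in B_y$, equation (2) gives
$$\sqrt{p(y,z)}=\sqrt{c\,q(y)}\;b(z),\qquad \sqrt{\tilde p(y,z)}\le\sqrt{c\,\tilde q(y)}\;\tilde b(z).$$
The inequality holds however $\tilde r$ orders $y$ and $z$.

Let $\Delta(y)=\|\sqrt{p(y,\cdot)}-\sqrt{\tilde p(y,\cdot)}\|$, so that $\|\Delta\|\le H$. Taking norms over $B_y$ and using $c\ge1$,
$$\sqrt q\,(\gamma-LH)-\sqrt{\tilde q}\,(\gamma+LH)\le\Delta.$$
Hence $(\sqrt q-\sqrt{\tilde q})_+\gamma\le\Delta+LH(\sqrt q+\sqrt{\tilde q})$, and the right side has norm $\lesssim H$. By (8) and $\Gamma\le1$, we have $\gamma^2\ge\Gamma(F)/(32N)$. Thus
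$$\int\big(\sqrt q-\sqrt{\tilde q}\big)_+^2\,\Gamma(F)\lesssim H^2.\tag{12}$$
Together with (8), this proves the first claim.

*Step 3: Total variation.* We have $(q-\tilde q)_+\le2\sqrt q\,(\sqrt q-\sqrt{\tilde q})_+$. By Cauchy–Schwarz,
$$\int_{F\ge s}(q-\tilde q)_+\lesssim H\Big(\int_s^1\frac{du}{w(u)}\Big)^{1/2}.\tag{13}$$
Since $w(u)\ge u^{D+1}$, it follows that $\mathrm{TV}(q,\tilde q)\lesssim s+Hs^{-D/2}$. Take $s=H^{2/(D+2)}$. ∎

### B.4 Proof of Theorem 4.2 (Minimax Recovery of the Generator)

*Upper bound in (a).* Apply Theorem 4.1 at each prompt, then Jensen's inequality and Lemma B.1(i). The same argument applied to (13) gives (4), since $w$ is increasing.

*Lower bound in (a).* Let responses lie in $[0,1]$. In the first model, take $r(y)=y$ and let $q$ have distribution function
$$F(y)=\begin{cases}\varepsilon\,(y/\varepsilon)^{1/(D+1)},&y\le\varepsilon,\\ y,&y>\varepsilon.\end{cases}$$
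Obtain the second model by composing both $q$ and $r$ with the reflection $y\mapsto\varepsilon-y$ on $[0,\varepsilon]$. On that interval,
$$qF^D=\tilde q\tilde F^D=\frac{\varepsilon^D}{D+1}.$$
By (1), $P$ and $\tilde P$ agree on tuples with at most one entry in $[0,\varepsilon]$. The two rewards also order such tuples identically.

Any other tuple requires at least $D+2$ candidates in $[0,\varepsilon]$. With or without ranks, therefore,
$$H^2\le2\binom N{D+2}\varepsilon^{D+2}\le(N\varepsilon)^{D+2}.$$
Comparing the masses of $[0,\varepsilon/2]$ gives
$$\mathrm{TV}(q,\tilde q)\ge\varepsilon\big(2^{D/(D+1)}-1\big)\ge(\sqrt2-1)\varepsilon.$$
Apply Lemma B.1(ii) with $N\varepsilon=(d/4n)^{1/(D+2)}$.

*Upper bound in (b).* Now $\tilde r=r$ and $D\ge2$. The event $\{z:r(z)\le r(y)\}$ has mass $\Psi(F(y))$ under $m$ and $\Psi(\tilde F(y))$ under $\tilde m$. Hence $|\sqrt{\Psi(F)}-\sqrt{\Psi(\tilde F)}|\le H$ pointwise.

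Since $\Psi(s)\le s\varphi(s)$ and $\varphi(s)\ge s^D$, we have $(\sqrt\Psi)'(s)\ge\frac12s^{(D-1)/2}$. Where $\tilde F>F$, this and (5) give
$$1-\frac{\varphi(F)}{\varphi(\tilde F)}\le1-\Big(\frac F{\tilde F}\Big)^D\le D\,\frac{\tilde F-F}F\le2DH\,F^{-(D+1)/2}.$$
On that set,
$$q-\tilde q=\frac{m-\tilde m}{\varphi(\tilde F)}+q\Big(1-\frac{\varphi(F)}{\varphi(\tilde F)}\Big).$$
Where $\tilde F\le F$, we have $q-\tilde q\le(m-\tilde m)/\varphi(F)$. In both cases,
$$(q-\tilde q)_+\le\frac{(m-\tilde m)_+}{\varphi(F)}+2DH\,qF^{-(D+1)/2}.$$
Integrate over $\{F>s\}$. By Cauchy–Schwarz, the first term contributes at most $2H(\int_s^11/\varphi)^{1/2}$. We obtain
$$\mathrm{TV}(q,\tilde q)\le s+10Hs^{(1-D)/2}.$$
Taking $s=H^{2/(D+1)}$ gives $\mathrm{TV}(q,\tilde q)\le11H^{2/(D+1)}$. Conclude with Jensen's inequality and Lemma B.1(i).

*Lower bound in (b).* Take $r(y)=y$ and $q$ uniform on $[0,1]$. Obtain $\tilde q$ by moving the mass of $(\varepsilon/2,\varepsilon]$ uniformly onto $[0,\varepsilon/2]$. Then $\mathrm{TV}(q,\tilde q)=\varepsilon/2$. The tuple densities agree unless an entry lies in $[0,\varepsilon]$, so $H^2\le2\binom N{D+1}\varepsilon^{D+1}\le(N\varepsilon)^{D+1}$. Apply Lemma B.1(ii) with $N\varepsilon=(d/4n)^{1/(D+1)}$. ∎

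### B.5 Proof of Theorem 5.1 (Minimax Recovery of the Ranking)

*Proof strategy.* A model that ranks $y$ too low underestimates how often all of its companions lie near the top. We quantify this using the whole tuple.

Let $j=K-1$. Let $P_y$ be the law of the other $j$ entries given the first, and put $h_*(y)=\|\sqrt{P_y}-\sqrt{\tilde P_y}\|$. As in (9), $\|h_*\|_m\le2H$. For $s=F(y)$, equations (1) and (5) give
$$P_y(z_1,\dots,z_j)=\kappa(s)\prod_iq(z_i)\Big(1\wedge\frac{\min_iF(z_i)}s\Big)^D,\qquad \kappa(s)=\frac{R(0)}{R(s)}\ge1.\tag{14}$$
Let $S=\sum_{i=1}^{K-1}\binom{D-1+i}i(1-s)^{i-1}$, so that $S\ge1$. Then $-R'\ge S$ and $R\le1+S$. Hence $(\log\kappa)'\ge1/2$.

*Step 1: A set near the top.* Fix $\delta\in(0,1]$ and a response $y$. Write $s=F(y)$ and $\tilde s=\tilde F(y)$, and define
$$\alpha=\alpha(s)=\frac{\max(1-s,\delta)}{4N},\qquad A=\{z:F(z)>1-\alpha,\ \tilde\tau(z)\ge1/2\}.$$
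On $\{F>1-\alpha\}$ we have $\tau\ge3/4$ and $m\ge3q/4$. By Lemma B.2, the condition on $\tilde\tau$ removes $q$-mass $\lesssim H^2$.

On $A$, (8) gives $\Gamma(\tilde F)\ge1/(8N)$. So (12), with the models exchanged, gives $\|(\sqrt{\tilde q}-\sqrt q)_+1_A\|\lesssim H$. Thus, for a constant $L\lesssim1$ and $\zeta=LH/\sqrt\alpha$,
$$\sqrt{q(A)}\ge\sqrt\alpha\,(1-\zeta),\qquad \sqrt{\tilde q(A)}\le\sqrt\alpha\,(1+\zeta).$$

*Step 2: A pointwise bound.* Put $\delta_s=\delta\,1\{s>1-\delta\}$. On $A$ we have $F\ge s(1-\delta_s)$. By (14),
$$P_y(A^j)\ge\kappa(s)(1-\delta_s)^Dq(A)^j,\qquad \tilde P_y(A^j)\le\kappa(\tilde s)\,\tilde q(A)^j.$$
Also $h_*(y)\ge\sqrt{P_y(A^j)}-\sqrt{\tilde P_y(A^j)}$. Suppose $\tilde s<s$ and $j\zeta\le1$. Dividing by $\sqrt{\kappa(s)}\,\alpha^{j/2}$ and using $\kappa\ge1$ gives
$$\frac{h_*(y)}{\alpha^{j/2}}\ge(1-\delta_s)^{D/2}(1-\zeta)^j-e^{-(s-\tilde s)/4}(1+\zeta)^j\ge\frac{s-\tilde s}5-D\delta_s-3j\zeta.$$
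The last step uses $(1+\zeta)^j\le1+2j\zeta$ and $1-e^{-u/4}\ge u/5$ on $[0,1]$. Hence
$$(s-\tilde s)_+\le5\big(h_*(y)\,\alpha^{-j/2}+3j\zeta+D\delta_s\big).$$
This bound is trivial when $\tilde s\ge s$ or $j\zeta>1$, so it holds in all cases.

*Step 3: Integration.* The density of $s$ under $m$ is at most $N$, and $\int_0^1\alpha^{-1/2}\lesssim1$. By Cauchy–Schwarz,
$$\mathbb E_m(F-\tilde F)_+\lesssim H\Big(\int_0^1\alpha(s)^{-j}ds\Big)^{1/2}+H+\delta^2.$$
For $K=2$, the integral equals $4N(1+\log(1/\delta))$, and we take $\delta=H$. For $K\ge3$, it is at most $2(4N)^j\delta^{1-j}$, and we take $\delta=4NH^{2/(K+2)}$. If this value exceeds one, the left side is trivially at most $\delta^2$. In every case the result is $\lesssim\Lambda_K(H^2)$.

Since $\mathbb E_mF=\mathbb E_{\tilde m}\tilde F$, we have $|\mathbb E_m(F-\tilde F)|\le H$. Therefore $\mathbb E_m|F-\tilde F|\lesssim\Lambda_K(H^2)$.

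*Step 4: Misordered pairs.* Let $U=\Psi(F)$ and $g=|\Psi(F)-\Psi(\tilde F)|\le N|F-\tilde F|$. A misordered pair satisfies
$$|U(y)-U(z)|\le g(y)+g(z)\le2\max\{g(y),g(z)\}.$$
Since $U$ is uniform under $m$, this event has probability at most $8\,\mathbb E_mg$. This proves the stability inequality. The function $\Lambda_K$ is concave and increasing on $[0,2]$, so Lemma B.1(i) gives the upper bound on the risk.

*Step 5: Lower bound.* Let both generators be uniform on $[0,1]$, and let $r(y)=y$. Given $0=u_0<\dots<u_J\le1/(2N)$, obtain $\tilde r$ by reflecting each interval $I_i=(1-u_i,1-u_{i-1})$ about its midpoint.

Both retained marginals are at least $1/2$ on these intervals. Any estimate misorders each pair within an interval under at least one of the models. The two losses therefore sum to at least
$$a=\tfrac14\sum_i|I_i|^2.$$

Up to a null set, the densities (1) differ only when the smallest entry lies in some $I_i$. Such tuples have volume $u_i^K-u_{i-1}^K$, and on them both minimum quantiles lie in $I_i$. Since $s^{D/2}$ is $N$-Lipschitz on $[1/2,1]$,
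$$H^2\le N^{K+2}\sum_i|I_i|^2\,(u_i^K-u_{i-1}^K).$$

For $K\ge3$, take $J=1$ and $u_1=(d/n)^{1/(K+2)}/(2N)$. Then $H^2\le d/(4n)$ and $a\gtrsim\Lambda_K(d/n)$.

For $K=2$, take $u_i=\sqrt{i/J}/(2N)$, and write $\sigma_J=\sum_{i\le J}1/i$. Then $\frac1{4N\sqrt{iJ}}\le|I_i|\le\frac1{2N\sqrt{iJ}}$, so
$$H^2\le\frac{\sigma_J}{16J^2},\qquad a\ge\frac{\sigma_J}{64N^2J}.$$
Let $J$ be the least positive integer with $\sigma_J/J^2\le d/n$. Then $J\ge\sqrt{n/d}$, and minimality gives $\sigma_J/J^2\ge d/(4n)$. Hence $H^2\le d/(4n)$ and
$$a\gtrsim\sqrt{\sigma_J\,d/n}\gtrsim\Lambda_2(d/n).$$

In both cases, Lemma B.1(ii) completes the proof. ∎

### B.6 Proof of Corollary 5.2 (Extrapolating the Pool Size)

For any two models,
$$\big(qF^{M-1}-\tilde q\tilde F^{M-1}\big)_+\le(q-\tilde q)_+F^{M-1}+(M-1)\,qF^{M-2}(F-\tilde F)_+.$$
Since $M\ge D+2$, we have $F^{M-1}\le\sqrt{w(F)}$ and $qF^{M-2}\le m$. By Theorem 4.1 and Cauchy–Schwarz, the first term has integral $\lesssim H$. By Theorem 5.1, the second has integral $\lesssim M\Lambda_K(H^2)$. Hence $\mathrm{TV}(\pi_M,\tilde\pi_M)\lesssim M^2\Lambda_K(H^2)$. Apply Jensen's inequality and Lemma B.1(i). ∎

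### B.7 Proof of Remark 4.3 (Discrete Responses)

Attach an independent uniform variable $v\in[0,1]$ to each response, and define
$$r^+(y,v)=q\{r<r(y)\}+v\,q\{r=r(y)\}.$$
The augmented model is tie-free and implements uniform tie-breaking. Let $P^+$ be its tuple law.

If ties were instead broken by a second, independent set of uniform variables, the augmented tuple would have law $P\otimes\mathrm{Unif}[0,1]^K$. The two selections agree unless the pool contains a tie, which has probability at most $N^2\eta/2$. The two laws are therefore at Hellinger distance at most $N\sqrt\eta$.

It follows that $P^+$ and $\tilde P^+$ are at distance at most $H+2N\sqrt\eta$. Augmentation preserves $\mathrm{TV}(q,\tilde q)$, so Theorem 4.1 gives the bound.

To see that ties matter, take $K=2$ and two responses $y_+,y_-$, with $r(y_+)>r(y_-)$ and $q(y_+)=\theta$. The number of retained copies of $y_+$ is $\min\{2,\mathrm{Bin}(N,\theta)\}$. By continuity, some $\theta\in(0,1/2)$ makes the counts zero and two equally likely. Exchanging $y_+$ and $y_-$ then changes the generator but leaves the tuple law unchanged. ∎
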